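# A Short Proof of the Shortest-First UGV–UAV Competitive Ratio with Free UAV Repositioning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider an unmanned ground vehicle (UGV) of speed $v_G$ that must reach a goal on roads with hidden blockages, helped by an unmanned aerial vehicle (UAV) of speed $v_A$. Suppose that the UAV repositions at no cost and that the inspection of a path can be split at any point. Nguyen and Akella showed that, on $k$ disjoint paths, shortest-first cooperation then has worst-case competitive ratio $2(k-1)\frac{v_G}{v_G+v_A}+1$. We give a shorter proof, in which one deadline governs every attempt. It needs no formula for the total cost, no optimization over instances, and no hypothesis that blockages force complete inspection. In the same model, it also covers arbitrary graphs with at most $k-1$ blocked edges. Separately, for repositioning costs given by a metric, we replace their $T$-join analysis of optimal UAV inspection by a closed formula that follows from the handshake lemma.**

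## I. Introduction

A vehicle carrying supplies after a flood or an earthquake may learn that a road is closed only when it reaches the damage. It then pays twice, once to drive in and once to drive out. An aerial scout can reduce this loss by examining the far part of the route while the vehicle drives the near part.

Routing with hidden closures is the subject of the Canadian Traveller Problem (CTP) [2]. A strategy is judged by its competitive ratio, which compares its travel time with that of a traveller who knows the closures beforehand. Nguyen and Akella [1] introduced a UGV–UAV version and determined the ratio of their shortest-first strategy on disjoint paths, with free UAV repositioning. They assume that each attempted path is inspected completely, compute the total cost for each possible first open path, and maximize the resulting ratio.

In this paper, we avoid that computation. If the shortest open path has length $L^*$, every attempt is decided within time $L^*/(v_G+v_A)$, so it suffices to count the failed attempts. This way of counting comes from Westphal's analysis of a single traveller [4]. Our observation is that, with this deadline, it proves the whole cooperative bound.

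The contributions are:

1. **A short proof of the cooperative ratio:** We prove Theorem 2 of [1], including tightness, for shortest-first cooperation with free UAV repositioning and arbitrary split points. The complete-inspection hypothesis is removed, and the same argument handles all graphs with at most $k-1$ blocked edges.
2. **A closed form for UAV inspection:** For metric repositioning costs, one of three explicit routes inspects a given path optimally. If distances are available in constant time, the optimal partition of an $m$-edge path at a vertex then takes $\mathcal O(m)$ time, compared with $\mathcal O(m^2)$ in [1].

Section II discusses earlier work, and Section III fixes the model. Section IV contains the entire proof of the main theorem. Section V, which is independent of it, treats UAV inspection. Section VI explains the scope of the theorem, and Section VII concludes.

## II. Related Work

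### A. Canadian Traveller Problem

The CTP is due to Papadimitriou and Yannakakis [2]. Bar-Noy and Schieber [3] studied the variant with a bounded number $b$ of blocked edges. For that variant, Westphal [4] analyzed the Backtrack strategy, which returns to the start after each failure and tries a shortest remaining path (see also [5]). Charging each failure twice the offline optimum gives the ratio $2b+1$, and disjoint paths of equal length show that this is tight. We borrow both ideas, but use no result of [4] as a black box. Teams of communicating travellers are studied in [6], [7], where any one traveller may reach the goal.

### B. UGV–UAV Cooperation

The closest work is [1]. The model, the strategy, the value of the ratio, and the use of the combined speed $v_G+v_A$ all come from that paper. The same authors evaluate related strategies experimentally in [8], including one in which the UAV flies from the goal toward the UGV. Otto et al. [9] study competitive ratios for a truck and a drone when either vehicle can make a delivery.

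### C. Inspection Problems

Covering prescribed edges by a short walk is a postman problem. The classical approach uses degree parity and $T$-joins [10], and [1] applies it to UAV inspection. Section V keeps the parity idea, but needs only the fact that the degrees in a graph have an even sum.

## III. Problem Formulation

### A. Graph and Adversary Model

The road network is a finite undirected graph with positive edge lengths, a start $s$, and a goal $g\ne s$. In the *disjoint-paths setting*, it consists of $k$ paths from $s$ to $g$ that share only their endpoints.

Before the robots move, an adversary places blockages on edges, leaving at least one $s$–$g$ path open. A robot discovers a blockage by reaching it. We write $L^*$ for the length of a shortest open path.

### B. UGV and UAV Motion

The UGV drives at speed $v_G>0$, and the UAV inspects at speed $v_A\ge0$. The worst-case analysis uses the idealized model of [1, Sec. V]:

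- **(A1)** The UAV's initial transit and deadheading (flight without inspection) take no time.
- **(A2)** A path may be split at any point, and the UGV has the UAV's findings by the time the UAV finishes its share.

Assumption (A1) is explicit in [1]. Assumption (A2) spells out the convention by which [1] assigns time $L/(v_G+v_A)$ to the joint inspection of a path of length $L$.

### C. Shortest-First Cooperation

The strategy is a sequence of *attempts*, each beginning with the UGV at $s$. An attempt selects a shortest $s$–$g$ path with no known blockage, breaking ties in a fixed order. It divides the path into a prefix and a suffix with lengths in the proportion $v_G:v_A$. The UGV drives the prefix while the UAV inspects the suffix once, in any order. On a path of length $L$, each share takes time $L/(v_G+v_A)$.

If no blockage has been found by then, the UGV continues to $g$ without stopping. Otherwise the attempt *fails*: the blocked edge is discarded, and the UGV retraces its route to $s$. The UGV may turn back as soon as it knows of the blockage or only when the inspection time ends. Our proof covers both conventions.

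### D. Competitive Ratio

Let $T$ be the time at which the UGV reaches $g$. The worst-case competitive ratio is

$$
\rho=\sup\frac{T}{L^*/v_G},
$$

where the supremum ranges over the networks under consideration and the placements of blockages.

## IV. Shortest-First Cooperation: Worst-Case Analysis

Consider the disjoint-paths setting, and define the *deadline* $\tau=L^*/(v_G+v_A)$.

### A. Upper Bound

A shortest open path is never discarded, so no attempted path is longer than $L^*$, and every attempt is decided within time $\tau$. Retreating takes no longer than advancing, so a failed attempt lasts at most $2\tau$. Each failure eliminates a blocked path, so at most $k-1$ attempts fail. The successful attempt lasts $L^*/v_G$. Hence

$$
T\;\le\;2(k-1)\tau+\frac{L^*}{v_G}
\;=\;\left(2(k-1)\frac{v_G}{v_G+v_A}+1\right)\frac{L^*}{v_G}. \tag{1}
$$

### B. Tightness

Give all $k$ paths the same length $L^*$, and let $0<\epsilon<\tau$. On each of the first $k-1$ paths in the tie-breaking order, put a single blockage at distance $v_G(\tau-\epsilon)$ from $s$. It lies inside the prefix, where only the UGV can find it, so each of these attempts lasts at least $2(\tau-\epsilon)$. As $\epsilon\to0$, the time $T$ tends to the right side of (1). We have proved the following.

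**Theorem 1** (Nguyen and Akella [1, Theorem 2])**.** *Under (A1) and (A2), the worst-case competitive ratio of shortest-first cooperation on $k$ disjoint paths is*

$$
\rho=2(k-1)\frac{v_G}{v_G+v_A}+1 .
$$

**Remark:** The statement in [1] also supposes that the blockages force complete inspection of every attempted path. The value is the same under that hypothesis. Inequality (1) holds for all instances, and with equal lengths and complete inspection, each of the $k-1$ failures lasts exactly $2\tau$. This occurs, for example, when the UAV flies inward from $g$ and the blockages lie at the split points. Taking $v_A=0$ in Theorem 1 also gives the UGV-only ratio $2k-1$, which [1] derives separately.

### C. Comparison with the Original Proof

The proof in [1] is already elementary, and both proofs use the fact that no attempted path is longer than $L^*$. There, this fact enters last, to estimate an exact cost formula. Using it first removes three steps:

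- the restriction to adversaries that force complete inspection, which the exact formula requires;
- the computation and summation of the individual path costs;
- the maximization over the index of the first open path.

It also shows that the upper bound uses disjointness only to count failures. In any graph, each failure reveals a new blocked edge, so (1) holds whenever at most $k-1$ edges are blocked. The example of Section IV-B has exactly $k-1$ blocked edges. This gives an extension of the theorem.

**Corollary 2.** *Under (A1) and (A2), the worst-case competitive ratio of shortest-first cooperation over all graphs with at most $k-1$ blocked edges is also $2(k-1)\frac{v_G}{v_G+v_A}+1$.*

## V. Optimal UAV Inspection with Repositioning Costs

We now drop (A1) and turn to the other optimality result of [1]. The UAV starts at $x$ and must traverse every edge of a simple path $\mathcal R=\langle v_0,\dots,v_\ell\rangle$, where $\ell\ge1$. The path has length $L_{\mathcal R}$, and the UAV may finish anywhere.

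Repositioning between two points $p,q\in\{x,v_0,\dots,v_\ell\}$ costs $d(p,q)$. Here $d$ is a metric, and no edge is shorter than the distance between its ends. For instance, $d$ may be the Euclidean distance or the shortest-path distance in the motion graph of [1].

### A. Three Routes

The UAV can fly to $v_0$ and sweep $\mathcal R$, or fly to $v_\ell$ and sweep it in reverse. It can also fly to the nearest vertex $v_q$, sweep to $v_0$, deadhead to $v_\ell$, and sweep back to $v_q$. The best of these routes has length $L_{\mathcal R}+D$, where

$$
D=\min\Big\{d(x,v_0),\;\; d(x,v_\ell),\;\; \min_q d(x,v_q)+d(v_0,v_\ell)\Big\}. \tag{2}
$$

### B. Optimality

Take any inspection route and stop it as soon as all of $\mathcal R$ is covered, say at the vertex $z$ of $\mathcal R$. Delete one traversal of each edge of $\mathcal R$. The remaining moves form a multigraph $H$ on $\{x,v_0,\dots,v_\ell\}$.

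The route runs from $x$ to $z$, and the deleted path runs from $v_0$ to $v_\ell$. Hence the degree of a vertex in $H$ has the same parity as its number of occurrences in the list $(x,z,v_0,v_\ell)$. Every component of $H$ has an even degree sum, so it contains an even number of entries of this list, counted with multiplicity.

If the component of $x$ contains $v_0$ or $v_\ell$, then $H$ has length at least $\min\{d(x,v_0),d(x,v_\ell)\}$. Otherwise that component contains $z$, and a different component contains both $v_0$ and $v_\ell$. Then $H$ has length at least $d(x,z)+d(v_0,v_\ell)$. In both cases its length is at least $D$, which proves the following.

**Proposition 3.** *With metric repositioning costs as above and $v_A>0$, the minimum time to inspect $\mathcal R$ from $x$ is $(L_{\mathcal R}+D)/v_A$, with $D$ given by (2).*

The three routes are Cases 1, 2, and 3.3 of [1, Sec. VI-B]. The other cases examined there are never needed.

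### C. Complexity of Partitioning

Given a path $\langle u_0,\dots,u_m\rangle$, the partitioning problem of [1] asks for a vertex $u_j$ that minimizes the larger of two times. The first is a fixed delay plus the UGV's driving time to $u_j$. The second is the UAV's optimal time on $\langle u_j,\dots,u_m\rangle$, which is zero for $j=m$.

One backward pass computes all suffix lengths and all values $\min_{q\ge j}d(x,u_q)$. Suppose that $d$ is a fixed metric that can be evaluated in constant time, as in the complexity analysis of [1]. Then (2) evaluates each split in constant time, so an optimal split is found in $\mathcal O(m)$ time.

## VI. Limitations and Discussion

Theorem 1 and Corollary 2 rely on (A1) and (A2). They give no guarantee for the simulations of [1], in which repositioning takes time and messages are exchanged only at vertices.

As in [1], the ratio belongs to a particular strategy. It cannot be read as a lower bound for all strategies, because the UAV could keep inspecting while the UGV retreats.

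To see this on $k$ disjoint paths, test a path of length $L$ in time $t=2L/(v_G+2v_A)$. The UGV drives out a distance $v_Gt/2$, or up to a blockage, and returns. Meanwhile the UAV inspects the suffix of length $v_At=L-v_Gt/2$. Test the paths in order of length and drive the first one that passes. If $k-1$ tests fail, drive the last path untested. There are at most $k-1$ tests, each on a path no longer than $L^*$. Under (A1) and (A2), the ratio is therefore at most

$$
2(k-1)\frac{v_G}{v_G+2v_A}+1,
$$

which is smaller than the value in Theorem 1 whenever $k\ge2$ and $v_A>0$.

## VII. Conclusion and Future Work

With free UAV repositioning and arbitrary split points, the competitive ratio of shortest-first cooperation follows from one deadline and a count of failures. The same argument applies to general graphs with a bounded number of blocked edges. With metric repositioning costs, the optimal inspection time of a path has a closed form.

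A natural next step is to combine the two arguments, using (2) to obtain a deadline that accounts for transit and deadheading. Another is to quantify the loss when the robots can communicate only at vertices.
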